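# Partially Observed Mean Field Games without Perfect Recall: Mixed and Pure Equilibria from Conditions on the Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observed mean field game without perfect recall (WPR), the control is a function of the current observation, while the mean field term is the conditional law of the state given all past observations. Zhang, Zhang, and Yao obtained an equilibrium by assuming an invariance property of the environment and regularity of beliefs, optimal responses, and filters. We prove existence from conditions on the coefficients alone. We assume compact convex actions, a sub-Gaussian initial state, a bounded nondegenerate Lipschitz diffusion, a control-affine drift that is Lipschitz in the path and in the 1-Wasserstein distance, and continuous costs of quadratic growth that are convex in the control. A weak equilibrium in mixed WPR strategies then exists on every horizon. This holds for feedbacks with a fixed Lipschitz bound, and for all Borel feedbacks if the control does not enter the observation drift directly. We obtain pure equilibria under an explicit smallness condition for Lipschitz costs that are strongly convex in the control, and on every horizon for two structured classes of games. Two counterexamples show that mixing cannot be avoided in general, and that the 1-Wasserstein distance cannot be replaced by the $p$-Wasserstein distance for any $p\in(1,2]$.

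## 1. Introduction

Mean field games (MFGs), introduced by Lasry and Lions [15] and Huang, Malhamé, and Caines [9], describe equilibria of large populations. An equilibrium consists of a population law and an optimal response that reproduces it. If the population law is a conditional law, it is random, and the compactness needed for a fixed point is hard to obtain.

Carmona, Delarue, and Lacker [5] handle this difficulty for common noise by allowing the population law to carry extra randomness. Tangpi and Wang [19] avoid extra randomness when the interaction is conditioned on the current value of a common state, using Malliavin compactness of Markovian systems. Şen and Caines [18] treat partially observed agents who remember their observations. Buckdahn, Li, and Ma [3, 4] study equations whose coefficients depend on the nonlinear filter of their own solution.

Zhang, Zhang, and Yao [22] introduced a game in which the control has the form $u_t=\phi(t,y_t)$ and the population law is $\mathcal L(x_t\mid\mathcal F^Y_t)$. The individual problem then has nonclassical information in the sense of Witsenhausen [21] and need not be convex. Their main theorem [22, Theorem 5.10] gives a weak equilibrium among feedbacks with a fixed Lipschitz bound. Besides standing hypotheses (H0)–(H5), it assumes:

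- (EP), that every controlled change of measure preserves the law of the environment;
- (H6), regularity of the conditional law of the path and the adjoint process given $y_t$;
- (H7), Lipschitz stability of the optimal conditional Hamiltonian and of the filter, with further uniform bounds.

These conditions concern objects that the game itself produces. Read literally, they also force the drift to vanish (Remark 5.5). The later paper [23] has verifiable hypotheses, but it treats a linear-quadratic-Gaussian major-minor model with exogenous observations under a small-gain condition. We know of no existence theorem for the nonlinear WPR game under conditions on the coefficients alone.

Our approach is to look for a fixed point among distributions of feedbacks. The absence of recall makes this space compact, and an entropy estimate shows that the population law depends continuously on the distribution. We obtain three groups of results.

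First, under Assumptions (A1)–(A4) below, an equilibrium in mixed WPR strategies exists on every horizon (Theorem 5.2). None of (EP), (H6), and (H7) is used, and the costs need not be smooth or strongly convex. The drift may be path dependent and grow linearly. The population law is adapted to the observation itself. If the control does not appear in the observation drift, the Lipschitz restriction on feedbacks is removed as well. The control may still affect the observation through the state.

Second, we give conditions for pure equilibria. Suppose the costs are Lipschitz and strongly convex in the control, and the interaction has bounded oscillation. Then an explicit inequality, valid for short horizons or weakly acting controls, makes every equilibrium pure (Theorem 5.3). On arbitrary horizons, pure equilibria exist for convex games with uncontrolled observation, and for games whose only interaction is a proper scoring rule in the cost (Theorem 5.4).

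Third, Theorem 5.2 departs from [22] in two ways, and we show that both are needed. It allows mixing, and it asks the drift to be Lipschitz in $\mathcal W_1$ where [22] uses $\mathcal W_2$. Under (H0)–(H5) of [22], there may be no equilibrium supported on countably many feedbacks (Proposition 6.1). For each $p\in(1,2]$, a bounded $\mathcal W_p$-Lipschitz drift may admit no consistent population law at all (Proposition 6.2).

Several tools are borrowed. The weak formulation is in the spirit of Carmona and Lacker [6]. Weak-* compactness of Markov policies goes back to Borkar [2]; see also [17]. Relative entropy was used for McKean–Vlasov uniqueness by Lacker [14], and we combine it with an inequality of Bolley and Villani [1]. The role of mixed strategies under imperfect recall is classical [12]. Proposition 6.2 adapts the mechanism of Tsirelson's example [20].

Section 2 states the model. Sections 3 and 4 study best responses and the conditional law. Section 5 contains the existence theorems and Section 6 the counterexamples. The appendices contain the proofs.

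## 2. Problem Statement

Fix $T>0$. Let $X=(x,y)$ be the coordinate process on $\Omega=C([0,T];\mathbb R^{d_x+d_y})$, and put $\|X\|_t=\sup_{s\le t}|X_s|$. The space $\mathcal P_2=\mathcal P_2(\mathbb R^{d_x})$ carries the metric $\mathcal W_2$, and $|\nu|:=\mathcal W_2(\nu,\delta_0)$. We write $H(Q\,|\,Q')$ for relative entropy and $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$.

### 2.1. Dynamics and Assumptions

The state and observation satisfy

$$
\begin{aligned}
dx_t&=b(t,X,u_t,\mu_t)\,dt+\sigma_1(t,X)\,dW_t,\\
dy_t&=h(t,X,u_t,\mu_t)\,dt+\sigma_2(t,y)\,dB_t,\qquad y_0=0,
\end{aligned}\tag{2.1}
$$

where $V=(W,B)$ is a Brownian motion independent of $x_0$. Set $F=(b,h)$ and $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2)$. The total cost is

$$
\mathcal C^{u,\mu}=\int_0^T l(t,X,u_t,\mu_t)\,dt+g(X_T).
$$

All coefficients are Borel and nonanticipative. The following assumptions are in force through Section 5.

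**Assumption (A1) [Actions and initial state].** The action set $\mathbb U\subset\mathbb R^{d_u}$ is nonempty, compact, and convex. For some $\alpha_0>0$, $\mathbb Ee^{\alpha_0|x_0|^2}<\infty$.

**Assumption (A2) [Diffusion].** The matrix $\Sigma$ and its inverse are bounded, and $\Sigma(t,\cdot)$ is Lipschitz for $\|\cdot\|_t$, uniformly in $t$.

**Assumption (A3) [Drift].** We have $F=F_0(t,X,\nu)+F_1(t,X,\nu)u$, where $F_1$ and $F_0(\cdot,0,\delta_0)$ are bounded and

$$
|F_i(t,X,\nu)-F_i(t,X',\nu')|\le L_F\big(\|X-X'\|_t+\mathcal W_1(\nu,\nu')\big),\qquad i=0,1.
$$

**Assumption (A4) [Costs].** For each $t$, $l(t,\cdot)$ is continuous on $\Omega\times\mathbb U\times\mathcal P_2$ and convex in $u$. The function $g$ is continuous, and

$$
|l(t,X,u,\nu)|\le C(1+\|X\|_t^2+|\nu|^2),\qquad |g(z)|\le C(1+|z|^2).
$$

### 2.2. Reference Measure Formulation

Let $\mathbb P$ be the law of the solution of $dX_t=\Sigma(t,X)\,dV_t$ with $X_0=(x_0,0)$. On $\Omega$ we recover $V=\int\Sigma^{-1}dX$. Let $\mathbb F$ and $\mathbb F^Y$ be the augmented filtrations of $X$ and $y$. By (A2), they are also generated by $(x_0,V)$ and by $B$, respectively. Unless another measure is named, expectations and convergence in probability refer to $\mathbb P$.

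A *control* is an $\mathbb F^Y$-progressive $\mathbb U$-valued process. A *flow* is an $\mathbb F^Y$-progressive $\mathcal P_2$-valued process $\mu$ with

$$
\mu^\sharp:=\operatorname*{ess\,sup}_{t\le T}|\mu_t|<\infty\quad\text{a.s.}
$$

Controls and flows are identified $dt\otimes d\mathbb P$-a.e. and regarded as nonanticipative functionals of $y$. The distance between flows is

$$
\mathbf d(\mu,\nu)=\mathbb E\int_0^T1\wedge\mathcal W_2(\mu_t,\nu_t)\,dt .
$$

Define

$$
\theta^{u,\mu}_t=\Sigma^{-1}(t,X)F(t,X,u_t,\mu_t),\qquad \Lambda^{u,\mu}=\mathcal E\Big(\int_0^\cdot\theta^{u,\mu}_t\cdot dV_t\Big).
$$

Then $|\theta^{u,\mu}_t|\le C(1+\|X\|_t+|\mu_t|)$. A flow is *regular* if $\Lambda^{u,\mu}$ is a martingale for every control $u$. In that case $X$ solves (2.1) under $\mathbb P^{u,\mu}=\Lambda_T^{u,\mu}\,\mathbb P$, with Brownian motion $V^{u,\mu}=V-\int\theta^{u,\mu}dt$.

Let $\mathcal M_K$ be the set of regular flows such that

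$$
\mathbb E^{u,\mu}\exp\big((\|X\|_T+\mu^\sharp)^2/K\big)\le2\quad\text{for every control }u.\tag{2.2}
$$

A flow is *admissible* if it lies in some $\mathcal M_K$. For such a flow the objective is

$$
J(u;\mu)=\mathbb E^{u,\mu}[\mathcal C^{u,\mu}].
$$

### 2.3. WPR Strategy Classes

We consider two convex classes:

$$
\begin{aligned}
\mathcal U_{\rm Lip}&=\{u_t=\phi(t,y_t):\ \phi\text{ is }\mathbb U\text{-valued and }L_\Phi\text{-Lipschitz in }(t,y)\},\\
\mathcal U_{\rm Bor}&=\{u_t=\phi(t,y_t):\ \phi\text{ is }\mathbb U\text{-valued and Borel}\}.
\end{aligned}
$$

The first, with $L_\Phi>0$ fixed, is the class of [22]. To treat both at once, fix an orthogonal projection $\Pi$ of $\mathbb R^{d_u}$ such that $h$ depends on $u$ only through $\Pi u$. The choice $\Pi=I$ is always allowed. Set

$$
d_\Pi(u,v)^2=\mathbb E\sup_{t\le T}\Big|\int_0^t(u_s-v_s)\,ds\Big|^2+\mathbb E\int_0^T|\Pi(u_t-v_t)|^2dt .
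$$

**Assumption (A5) [Strategy class].** The set $\mathcal U$ of permitted controls is nonempty and $d_\Pi$-compact.

**Proposition 2.1.** *The class $\mathcal U_{\rm Lip}$ satisfies (A5) with $\Pi=I$. If $h$ does not depend on $u$, then $\mathcal U_{\rm Bor}$ satisfies (A5) with $\Pi=0$.*

*Proof.* See Appendix A.

From now on $\mathcal U$ is any class satisfying (A5).

## 3. Best Responses to a Fixed Flow

We first compare the controlled measures with one another and with $\mathbb P$.

**Lemma 3.1.**

*(i) If $\Lambda^{u,\mu}$ is a martingale for one control, then $\mu$ is regular. There is $C_0$, depending only on the data, such that for all regular $\mu$, all controls $u,v$, and all $Z\ge0$,*

$$
\mathbb E^{v,\mu}[Z]\le C_0\,\mathbb E^{u,\mu}[Z^2]^{1/2}.\tag{3.1}
$$

*(ii) For $\mu\in\mathcal M_K$ and every control $u$, $H(\mathbb P^{u,\mu}\,|\,\mathbb P)+H(\mathbb P\,|\,\mathbb P^{u,\mu})\le C_K$.*

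*Proof.* See Appendix B.1.

By convexity, the bound in (ii) also holds for any mixture $Q$ of these measures. The entropy inequality then gives

$$
Q(A)\le\frac{C_K+\log2}{\log(1/\mathbb P(A))},\qquad \mathbb P(A)\le\frac{C_K+\log2}{\log(1/Q(A))}.\tag{3.2}
$$

Thus events of small probability are the same under all these measures, uniformly, and the densities $dQ/d\mathbb P$ are uniformly integrable.

When $\Pi=0$, controls may converge while oscillating, and $\Lambda^{u,\mu}$ need not converge. The next lemma uses a representation that is not affected by such oscillations.

**Lemma 3.2.** *Let $\mu$ be regular. For each control $u$ there are a continuous process $\xi^u$ and a density $L^u$ on $(\Omega,\mathbb P)$ such that*

$$
\mathbb E^{u,\mu}[G(X)]=\mathbb E[L^uG(\xi^u,y)]\quad\text{for all Borel }G\ge0.\tag{3.3}
$$

*If $d_\Pi(u^n,u)\to0$, then $\mathbb E\|\xi^{u^n}-\xi^u\|_T^2+\mathbb E|L^{u^n}-L^u|\to0$. If $\mu$ is admissible, then $J(\cdot;\mu)$ is bounded and $d_\Pi$-lower semicontinuous, and so attains its minimum on $\mathcal U$.*

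*Proof.* See Appendix B.2.

**Lemma 3.3.** *The space $(\mathcal M_K,\mathbf d)$ is complete. If $\mu^n\to\mu$ in $\mathcal M_K$, then*

$$
\sup_u\Big(\|\mathbb P^{u,\mu^n}-\mathbb P^{u,\mu}\|+|J(u;\mu^n)-J(u;\mu)|\Big)\to0,
$$

*where the supremum is over all controls.*

*Proof.* See Appendix B.3.

## 4. The Conditional Mean Field Law of a Mixed Strategy

A *mixed strategy* is a measure $\gamma\in\mathcal P(\mathcal U)$. Each agent draws a feedback from $\gamma$ before play and keeps it. The draw is independent of the initial state and the noises, so it gives the agent no record of past observations.

For regular $\mu$, the map $u\mapsto\mathbb P^{u,\mu}$ is weakly continuous by Lemma 3.2. We may therefore define

$$
\mathbb P^{\gamma,\mu}=\int_{\mathcal U}\mathbb P^{u,\mu}\,\gamma(du),\qquad m^{\gamma,\mu}_t=\mathbb P^{\gamma,\mu}(x_t\in\cdot\mid\mathcal F^Y_t),
$$

taking an optional version of the conditional law. For admissible $\mu$, the process $m^{\gamma,\mu}$ is a flow; see (C.1). We call $\mu$ *consistent with $\gamma$* if $\mu=m^{\gamma,\mu}$. The failure of consistency is measured by the random variable

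$$
D(\gamma,\mu)=\int_0^T\mathcal W_2^2(\mu_t,m_t^{\gamma,\mu})\,dt .
$$

The following lemma takes the place of the filter stability assumed in [22].

**Lemma 4.1.** *Let $\gamma_n\in\mathcal P(\mathcal U)$ and $\mu^n,\nu^n\in\mathcal M_K$. If $D(\gamma_n,\mu^n)+D(\gamma_n,\nu^n)\to0$ in probability, then $\mathbf d(\mu^n,\nu^n)\to0$.*

*Proof.* See Appendix C.2.

**Theorem 4.2.** *There is $K_0$ such that every $\gamma\in\mathcal P(\mathcal U)$ has exactly one admissible consistent flow $\mu^\gamma$, and $\mu^\gamma\in\mathcal M_{K_0}$. If $\gamma_n\to\gamma$ weakly, then $\mathbf d(\mu^{\gamma_n},\mu^\gamma)\to0$.*

*Proof.* See Appendix C.3.

We write $\mu^u$ for $\mu^{\delta_u}$. For Dirac $\gamma$, consistency is an equation of the type studied in [3, 4]. The game requires in addition the continuity in $\gamma$.

## 5. Existence of WPR Equilibria

**Definition 5.1.** A *weak equilibrium in $\mathcal U$* is a pair $(\gamma,\mu)$ such that $\mu$ is admissible and consistent with $\gamma$, and $\gamma$-almost every $u$ minimizes $J(\cdot;\mu)$ over $\mathcal U$. It is *pure* if $\gamma$ is a Dirac measure.

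At an equilibrium of [22], the mean field term is a functional of $y$, and the likelihood-weighted objective $J_P$ of that paper equals $J(\cdot;\mu)$. A pure equilibrium in $\mathcal U_{\rm Lip}$ therefore satisfies the same closed-loop equation, consistency condition, and optimality condition as there.

**Theorem 5.2.** *Under (A1)–(A5), a weak equilibrium in $\mathcal U$ exists for every $T>0$. In particular, under (A1)–(A4) alone:*

1. *a weak equilibrium in $\mathcal U_{\rm Lip}$ exists for every $L_\Phi>0$;*
2. *if $h$ does not depend on $u$, a weak equilibrium in $\mathcal U_{\rm Bor}$ exists.*

*Proof.* See Appendix D.1.

The first purity result allows nonlinear dynamics and costs that are nonconvex in the state.

**Assumption (S) [Lipschitz costs and bounded interaction].** There are $\lambda,L>0$ such that $l-\frac\lambda2|u|^2$ is convex in $u$, $l$ is $L$-Lipschitz in $u$, $g$ is $L$-Lipschitz, and

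$$
|f(t,X,u,\nu)-f(t,X',u',\nu')|\le L(1+\|X-X'\|_t)\quad\text{for }f=F\text{ and }f=l .
$$

Let $\kappa=\sup\|\Sigma^{-1}F_1\|_{\rm op}$, $\bar\sigma=\sup\|\Sigma\|_{\rm HS}$, and

$$
\beta=LT+L(1+T)e^{LT}\big(LT+2\bar\sigma\sqrt T\big).
$$

**Theorem 5.3.** *Assume (A1)–(A5) and (S), let $\mathcal U$ be convex, and suppose*

$$
\lambda>2\kappa L\sqrt T+6\kappa^2\beta.\tag{5.1}
$$

*Then $J(\cdot;\mu)$ is strictly convex for every admissible $\mu$. A weak equilibrium exists, and every weak equilibrium is pure.*

*Proof.* See Appendix D.2.

With the other constants fixed, (5.1) holds when $T$ is small or when $\kappa$ is small. The next theorem needs no smallness.

**Theorem 5.4.** *Under (A1)–(A5), a pure weak equilibrium exists in each of the following cases.*

*(a) The class $\mathcal U$ is convex, and there is a continuous $\mathsf s:\mathcal U\to\mathcal U$ such that $\mathsf s(u)$ minimizes $J(\cdot;\mu^u)$ for every $u$.*

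*(b) The class $\mathcal U$ is convex and the state splits as $x=(x^o,x^c)$. The coefficients $\Sigma$ and $h$ and the drift of $x^o$ do not depend on $(x^c,u)$. The drift of $x^c$ is affine in $(x^c,u)$, and $l$ and $g$ are convex in $(x^c,u)$.*

*(c) The drift does not depend on $\nu$, and $l=l_0(t,X,u)+l_1(t,x_t,\nu)$. Both summands obey the growth bound in (A4), and*

$$
\int l_1(t,z,\nu)\,\nu(dz)\le\int l_1(t,z,\nu')\,\nu(dz)\quad\text{for all }\nu,\nu'\in\mathcal P_2.\tag{5.2}
$$

*Proof.* See Appendix D.3.

Case (a) keeps only a qualitative counterpart of (H7)(i) in [22]. Cases (b) and (c) are conditions on the coefficients. Inequality (5.2) says that $l_1$ is a proper scoring rule [8]; an example is $|z-\int z'\nu(dz')|^2$.

**Remark 5.5 (Condition (EP)).** In [22], (EP) requires that the law of $(X_0,V-\int\theta\,dt,\eta)$ under each controlled measure equal the law of $(X_0,V,\eta)$ under the reference measure. Here $\eta$ is the input flow. Hypothesis (H7) imposes this for all compatible inputs with enough moments.

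Let $\eta_t$ be the translate of a compactly supported $\nu$ by $\varepsilon V^i_te_1$. The two measures are equivalent, so $\eta_t$ is also the translate by $\varepsilon(V^i_t-\int_0^t\theta^i_s\,ds)e_1$. Hence $\theta^i=0$. Taking constant controls $a$ and letting $\varepsilon\to0$ gives $F(t,X,a,\nu)=0$, $dt\otimes d\mathbb P$-a.e. Read literally, the hypotheses of [22, Theorem 5.10] thus leave only driftless games. These fall under Theorem 5.4(a) with a constant $\mathsf s$.

**Remark 5.6 (Deviations).** In Definition 5.1, a deviating agent faces the same functional $\mu$ of her own observation, as an insider faces a fixed pricing rule in [13]. One could instead keep the noise and the realized path of $\mu$ fixed. No analogue of Theorem 5.2 holds for that convention.

To see this, take $d_x=d_y=1$, $x_0=0$, $\Sigma=I$, $b=y_t$, $h=u\in[-1,1]$, $g=0$, and

$$
l=\tfrac12u^2-A\Big(\int_0^ty_s\,ds-\int z\,\nu(dz)\Big)^2 .
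$$

Every consistent flow has mean $\int_0^ty_s\,ds$, so the cost without deviation is nonnegative. With the realized flow fixed, the deviations $u\equiv\pm1$ have average cost at most $T/2-AT^5/20$. This is negative for large $A$.

## 6. Two Counterexamples

Both examples have $\Sigma=I$, a bounded drift, and $g=0$. Both satisfy (H0)–(H5) of [22].

### 6.1. Mixing Cannot Be Avoided

Let $d_x=2$, $d_y=1$, $x_0=0$, $b=u$, and $h=0$. Let $\mathbb U$ be the unit disk, and take the congestion cost

$$
l=\tfrac12|u|^2+A\int e^{-|x_t-z|^2}\nu(dz).
$$

Assumptions (A1)–(A4) and (S) hold. Put

$$
k_t(z)=\frac{e^{-|z|^2/(1+4t)}}{1+4t},\qquad \Delta=\frac A2\int_0^T\big(k_t(0)-k_t(te_1)\big)\,dt-\frac T2 .
$$

For any given $T$, we have $\Delta>0$ once $A$ is large.

**Proposition 6.1.** *Let $\Delta>0$, and let $\mathcal U$ be $\mathcal U_{\rm Lip}$ or $\mathcal U_{\rm Bor}$. Then $J(u;\mu^u)\ge\min_{\mathcal U}J(\cdot;\mu^u)+\Delta$ for every $u\in\mathcal U$. Moreover, no weak equilibrium is concentrated on countably many controls.*

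*Proof.* See Appendix E.1.

In particular, (5.1) cannot be deleted from Theorem 5.3.

### 6.2. The Exponent in (A3) Cannot Be Raised

**Proposition 6.2.** *Let $p\in(1,2]$. There is a model with $d_x=d_y=2$, bounded $x_0$, $b=0$, and $l=\frac12|u|^2$, in which $h$ is bounded, independent of $u$, smooth in $t$, and Lipschitz for $\|\cdot\|_t+\mathcal W_p$, and in which no flow is consistent.*

*Proof.* See Appendix E.2.

## 7. Conclusion

Under (A1)–(A4), the WPR game has a mixed equilibrium on every horizon, with no hypotheses on its beliefs, filters, or optimal responses. Pure equilibria exist under the additional conditions of Theorems 5.3 and 5.4 and can fail without them. The Wasserstein exponent in (A3) is optimal.

Our state processes are weak solutions, and we do not address the strong realization considered in [22, Theorem 5.11]. Existence in $\mathcal U_{\rm Bor}$ when $h$ depends directly on $u$ is also left open.

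## Appendix A. Proof of Proposition 2.1

Compactness of $\mathcal U_{\rm Lip}$ follows from Arzelà–Ascoli and bounded convergence.

For $\mathcal U_{\rm Bor}$ we use a consequence of Krylov's estimate [11, Chapter 2]. If $z$ is a continuous martingale with bounded, uniformly positive definite covariance rate, then the expected occupation measure of $(t,z_t)$ is absolutely continuous with respect to Lebesgue measure.

Let $\phi_n$ be Borel feedbacks. A subsequence converges weak-* in $L^\infty([0,T]\times\mathbb R^{d_y})$ to some $\phi$. We may take $\phi$ Borel and $\mathbb U$-valued, because $\mathbb U$ is closed and convex. With $\psi_n=\phi_n-\phi$ and $r\le T$,

$$
\mathbb E\Big|\int_0^r\psi_n(t,y_t)\,dt\Big|^2=2\int_0^r\mathbb E\big[\psi_n(s,y_s)\cdot G_n(s)\big]\,ds,
$$

where $G_n(s)=\mathbb E[\int_s^r\psi_n(t,y_t)\,dt\mid\mathcal F_s]$.

Fix $s$ and apply Krylov's result under a regular conditional probability given the path up to $s$. Almost surely, $G_n(s)$ is the integral of $\psi_n$ against an $L^1$ function that does not depend on $n$. Hence $G_n(s)\to0$ a.s. By bounded convergence, the left side tends to zero for each $r$. The integrals are uniformly Lipschitz in $r$, so their supremum over $r$ tends to zero in $L^2$. ∎

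## Appendix B. Proofs for a Fixed Flow

### B.1. Proof of Lemma 3.1

(i) If $\Lambda^{u,\mu}$ is a martingale, then

$$
\Lambda^{v,\mu}=\Lambda^{u,\mu}\,\mathcal E\Big(\int\Sigma^{-1}F_1(v-u)\cdot dV^{u,\mu}\Big).\tag{B.1}
$$

The integrand is bounded by $c_1=\sup\|\Sigma^{-1}F_1\|_{\rm op}\operatorname{diam}\mathbb U$. Under $\mathbb P^{u,\mu}$, the last factor has mean one and second moment at most $e^{c_1^2T}$. This gives regularity, and Cauchy–Schwarz gives (3.1).

(ii) Write $\theta=\theta^{u,\mu}$. By (2.2), there are $c,C>0$, depending only on $K$ and the data, with $\mathbb E^{u,\mu}e^{c|\theta_t|^2}\le C$ for a.e. $t$. This bounds $H(\mathbb P^{u,\mu}\,|\,\mathbb P)=\frac12\mathbb E^{u,\mu}\int_0^T|\theta_t|^2dt$.

For the other entropy, let $\tau_n=\inf\{t:\int_0^t|\theta_s|^2ds\ge n\}\wedge T$. On $\mathcal F_{t\wedge\tau_n}$, the entropy of $\mathbb P$ relative to $\mathbb P^{u,\mu}$ is

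$$
k_n(t)=\tfrac12\mathbb E\int_0^{t\wedge\tau_n}|\theta_s|^2ds .
$$

The variable $|\theta_t|^21_{\{t<\tau_n\}}$ is $\mathcal F_{t\wedge\tau_n}$-measurable. The entropy inequality gives $c\,\mathbb E[|\theta_t|^21_{\{t<\tau_n\}}]\le k_n(t)+\log C$. Gronwall's lemma bounds $k_n(T)$ uniformly in $n$. Hence $\frac12\mathbb E\int_0^T|\theta_t|^2dt$ is bounded, and it equals $H(\mathbb P\,|\,\mathbb P^{u,\mu})$. ∎

### B.2. Proof of Lemma 3.2

*Step 1: representation.* On $(\Omega,\mathbb P)$, let $\xi^u$ be the strong solution of

$$
d\xi_t=b(t,(\xi,y),u_t,\mu_t)\,dt+\sigma_1(t,(\xi,y))\,dW_t,\qquad\xi_0=x_0 .
$$

Here $y$, $u$, and $\mu$ are given processes, so the coefficients are uniformly Lipschitz in $\xi$. Set

$$
L^u=\mathcal E\Big(\int\sigma_2^{-1}(t,y)\,h(t,(\xi^u,y),u_t,\mu_t)\cdot dB_t\Big)_T .
$$

The law $Q^0$ of $(\xi^u,y)$ solves (2.1) with $h$ replaced by zero. The integral $\int_0^T|\sigma_1^{-1}b|^2dt$ is finite a.s. under both $Q^0$ and $\mathbb P$, since $\mu^\sharp$ has the same law under both. Stop when this integral reaches $n$, apply Girsanov's theorem and uniqueness for the driftless equation, and let $n\to\infty$. This standard argument [16, Chapter 7] gives

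$$
dQ^0/d\mathbb P=\mathcal E\Big(\int\sigma_1^{-1}b\cdot dW\Big)_T .
$$

Since $W$ and $B$ are orthogonal, $\Lambda_T^{u,\mu}$ is the product of this density and $\mathcal E(\int\sigma_2^{-1}h\cdot dB)_T$. The latter, evaluated along $(\xi^u,y)$, is $L^u$. This proves (3.3), and in particular $\mathbb EL^u=1$.

*Step 2: continuity.* Let $d_\Pi(u^n,u)\to0$. It suffices to argue along subsequences, so we may assume $\int_0^\cdot(u^n-u)\,dt\to0$ uniformly, a.s. The controls are bounded, so $u^n\to u$ weakly in $L^2(0,T)$, a.s.

Let $b_1$ be the upper block of $F_1$, and put

$$
e^n_t=\int_0^tb_1(s,(\xi^u,y),\mu_s)(u^n_s-u_s)\,ds .
$$

Almost surely, $e^n_t\to0$ for every $t$. These paths have a common deterministic Lipschitz constant, so $\mathbb E\|e^n\|_T^2\to0$. The Burkholder–Davis–Gundy and Gronwall inequalities give

$$
\mathbb E\|\xi^{u^n}-\xi^u\|_T^2\le C\,\mathbb E\|e^n\|_T^2\to0 .
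$$

The integrands defining $L^{u^n}$ and $L^u$ differ by at most $C(\|\xi^{u^n}-\xi^u\|_T+|\Pi(u^n_t-u_t)|)$. Hence $L^{u^n}\to L^u$ in probability, and in $L^1$ by Scheffé's lemma.

*Step 3: the cost.* Boundedness of $J$ follows from (2.2) and (A4). Let $C_n$ and $C_\infty$ be the total costs along $(\xi^{u^n},y,u^n)$ and $(\xi^u,y,u)$. Pass to a subsequence that attains $\liminf J(u^n;\mu)$ and along which the convergences of Step 2 hold a.s.

By (A4) and compactness of $\mathbb U$, replacing $\xi^{u^n}$ with $\xi^u$ changes $C_n$ by $o(1)$, a.s. The map $a\mapsto\int_0^Tl(t,(\xi^u,y),a_t,\mu_t)\,dt$ is convex and continuous on $L^2(0,T;\mathbb U)$, hence weakly lower semicontinuous. Therefore $\liminf L^{u^n}C_n\ge L^uC_\infty$ a.s.

These products are uniformly integrable, because

$$
\mathbb E[L^{u^n}|C_n|1_A]\le\mathbb E[L^{u^n}C_n^2]^{1/2}\,\mathbb E[L^{u^n}1_A]^{1/2}\tag{B.2}
$$

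and the first factor is bounded by (2.2). Fatou's lemma gives $\liminf J(u^n;\mu)\ge J(u;\mu)$. ∎

### B.3. Proof of Lemma 3.3

A $\mathbf d$-Cauchy sequence $\mu^n\in\mathcal M_K$ converges in $dt\otimes d\mathbb P$-measure to a progressive process $\mu$. By (2.2) and (3.2), the variables $(\mu^n)^\sharp$ are bounded in probability. Along an a.e. convergent subsequence, $\mu^\sharp\le\liminf(\mu^n)^\sharp<\infty$ a.s. So $\mu$ is a flow. Truncating on $\{\|X\|_T+\mu^\sharp+(\mu^n)^\sharp\le R\}$, we get

$$
\int_0^T\Big(\mathcal W_2^2(\mu^n_t,\mu_t)+\sup_{a\in\mathbb U}|l(t,X,a,\mu^n_t)-l(t,X,a,\mu_t)|\Big)dt\to0\tag{B.3}
$$

in probability.

Let $u^n$ be arbitrary controls. The kernels $\theta^{u^n,\mu^n}$ and $\theta^{u^n,\mu}$ are bounded in probability in $L^2(0,T)$. Their difference tends to zero there by (A3) and (B.3). Hence the logarithms of the two likelihoods differ by a quantity tending to zero in probability. Likelihoods have mean at most one, so

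$$
\Lambda_T^{u^n,\mu^n}-\Lambda_T^{u^n,\mu}\to0\quad\text{in probability}.\tag{B.4}
$$

First take $u^n=u$. Uniform integrability gives $\mathbb E\Lambda_T^{u,\mu}=1$, and Fatou's lemma gives (2.2). Thus $\mu\in\mathcal M_K$.

For general $u^n$, both sequences in (B.4) are now uniformly integrable, so (B.4) holds in $L^1$. By (B.3) and (B.4),

$$
\Lambda_T^{u^n,\mu^n}\mathcal C^{u^n,\mu^n}-\Lambda_T^{u^n,\mu}\mathcal C^{u^n,\mu}\to0
$$

in probability. The argument of (B.2) upgrades this to $L^1$. Since the $u^n$ were arbitrary, both convergences are uniform in the control. ∎

## Appendix C. Proofs for the Conditional Mean Field Law

### C.1. Convergence of Filters

Let $\mu\in\mathcal M_K$ and $Q=\mathbb P^{\gamma,\mu}$. Put $S_t=\mathbb E^Q[e^{\|X\|_T^2/K}\mid\mathcal F^Y_t]$. This martingale is continuous, since $\mathbb F^Y$ is a Brownian filtration under the equivalent measure $\mathbb P$. By (2.2) and the maximal inequality,

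$$
\int e^{|z|^2/K}m_t^{\gamma,\mu}(dz)\le S_t,\qquad Q\Big(\sup_{t\le T}S_t\ge R\Big)\le\frac2R.\tag{C.1}
$$

Define the unnormalized filter

$$
\rho_t^{\gamma,\mu}(f)=\mathbb E\Big[\frac{dQ}{d\mathbb P}f(x_t)\,\Big|\,\mathcal F^Y_t\Big].
$$

Bayes' formula reads $m^{\gamma,\mu}_t(f)=\rho^{\gamma,\mu}_t(f)/\rho^{\gamma,\mu}_t(1)$.

**Lemma C.1.** *Let $\mu^n,\nu^n\in\mathcal M_K$ and $\gamma_n,\gamma_n'\in\mathcal P(\mathcal U)$. Let $s_n(t)\le t$ be the identity or a step function. Suppose that, for every $t$ and every bounded Lipschitz $f$,*

$$
\mathbb E\big|\rho_t^{\gamma_n,\mu^n}(f)-\rho_{s_n(t)}^{\gamma_n',\nu^n}(f)\big|\to0 .
$$

*Then $\int_0^T\mathcal W_2^2\big(m_t^{\gamma_n,\mu^n},m_{s_n(t)}^{\gamma_n',\nu^n}\big)\,dt\to0$ in probability.*

*Proof.* Denote the two unnormalized filters by $\rho,\rho'$ and their normalizations by $m,m'$. Then

$$
\rho(1)\,|m(f)-m'(f)|\le|\rho(f)-\rho'(f)|+\|f\|_\infty|\rho(1)-\rho'(1)| .
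$$

We have $\mathbb P^{\gamma_n,\mu^n}(\rho(1)\le\varepsilon)\le\varepsilon$, so $1/\rho(1)$ is bounded in probability by (3.2). Thus $m(f)-m'(f)\to0$ in probability for each $t$.

By (C.1) and (3.2), outside an event whose probability tends to zero as $R\to\infty$, uniformly in $n$, both filters lie for a.e. $t$ in

$$
\Big\{\nu:\int e^{|z|^2/K}\nu(dz)\le R\Big\}.
$$

This set is $\mathcal W_2$-compact. On it, $\mathcal W_2$ is bounded and uniformly equivalent to $\sum_j2^{-j}|\nu(f_j)-\nu'(f_j)|$, where $(f_j)$ is a separating sequence of Lipschitz functions bounded by one. Bounded convergence finishes the proof. ∎

In particular, Lemma C.1 applies with $s_n(t)=t$ whenever $\|\mathbb P^{\gamma_n,\mu^n}-\mathbb P^{\gamma_n',\nu^n}\|\to0$.

For bounded continuous $f$, (3.3) gives $\rho_t^{\delta_u,\mu}(f)=\mathbb E[L^uf(\xi^u_t)\mid\mathcal F_t^Y]$. By Lemma 3.2, this is a continuous map from $\mathcal U$ to $L^1(\mathbb P)$. Testing against bounded $\mathcal F^Y_t$-measurable variables gives the Bochner integral identity

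$$
\rho_t^{\gamma,\mu}(f)=\int_{\mathcal U}\rho_t^{\delta_u,\mu}(f)\,\gamma(du).\tag{C.2}
$$

### C.2. Proof of Lemma 4.1

The weighted Pinsker inequality [1, Theorem 2.1] states that, for measurable $\varphi\ge0$,

$$
\Big(\int\varphi\,d|\nu'-\nu|\Big)^2\le2\Big(1+\log\int e^{\varphi^2}d\nu\Big)H(\nu'\,|\,\nu).
$$

Since $\mathcal W_1(\nu,\nu')\le\int|z|\,d|\nu'-\nu|$, it implies

$$
\mathcal W_1^2(\nu,\nu')\le2K\Big(1+\log\int e^{|z|^2/K}d\nu\Big)H(\nu'\,|\,\nu).\tag{C.3}
$$

Fix $n$. Let $Q=\mathbb P^{\gamma_n,\mu^n}$ and $Q'=\mathbb P^{\gamma_n,\nu^n}$, with filters $m$ and $m'$. Let $S$ be the martingale in (C.1) for $Q$. For $R>2$ and $\varepsilon>0$, define the $\mathbb F^Y$-stopping time

$$
\tau=\inf\Big\{t:\ S_t\ge R\ \text{ or }\int_0^t\big(\mathcal W_2^2(\mu^n_s,m_s)+\mathcal W_2^2(\nu^n_s,m'_s)\big)\,ds\ge\varepsilon\Big\}\wedge T .
$$

Let $k(t)$ be the entropy of $Q'$ relative to $Q$ on $\mathcal F_{t\wedge\tau}$. The two measures are mixtures with the same weights. Joint convexity of entropy, Girsanov's formula, and (A3) give

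$$
k(t)\le C\,\mathbb E^{Q'}\!\int_0^{t\wedge\tau}\!\mathcal W_1^2(\mu^n_s,\nu^n_s)\,ds\le C\varepsilon+C\int_0^t\mathbb E^{Q'}\big[1_{\{s<\tau\}}\mathcal W_1^2(m_s,m_s')\big]\,ds .
$$

The right side is finite, because $|m_s|^2\le K\log R$ for $s<\tau$.

Consider the random element equal to $(y_{\cdot\wedge s},x_s)$ on $\{s<\tau\}$ and to a cemetery point elsewhere. It is $\mathcal F_{s\wedge\tau}$-measurable, and $\{s<\tau\}\in\mathcal F_s^Y$. Data processing and the chain rule for entropy therefore give

$$
\mathbb E^{Q'}\big[1_{\{s<\tau\}}H(m_s'\,|\,m_s)\big]\le k(s).
$$

Combining this with (C.1) and (C.3), we obtain $k(t)\le C\varepsilon+CK(1+\log R)\int_0^tk(s)\,ds$. Hence $k(T)\le C_R\,\varepsilon$, with $C_R$ independent of $n$ and $\varepsilon$.

By Pinsker's inequality, $Q$ and $Q'$ differ by at most $\sqrt{k(T)/2}$ on $\mathcal F_\tau$. This $\sigma$-field contains $\{\tau<T\}$ and every event $A\cap\{\tau=T\}$. Consequently

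$$
\|Q-Q'\|\le\sqrt{2C_R\varepsilon}+2Q(\tau<T)\le\sqrt{2C_R\varepsilon}+\frac4R+2Q\big(D(\gamma_n,\mu^n)+D(\gamma_n,\nu^n)\ge\varepsilon\big).
$$

The last term tends to zero as $n\to\infty$, by (3.2). Letting next $\varepsilon\to0$ and then $R\to\infty$ shows $\|Q-Q'\|\to0$. Lemma C.1 gives $\mathbf d(m,m')\to0$, and the triangle inequality gives $\mathbf d(\mu^n,\nu^n)\to0$. ∎

### C.3. Proof of Theorem 4.2

*Step 1: a delayed scheme.* Fix $\gamma$ and $n$, and let $t_j=jT/n$. Start from $\mu^{(0)}\equiv\delta_0$. Given an admissible $\mu^{(j)}$, define $\mu^{(j+1)}$ by replacing its value on $[t_j,t_{j+1})$ with $m_{t_j}^{\gamma,\mu^{(j)}}$. This does not change the controlled measures on $\mathcal F_{t_j}$.

We show by induction that each stage $\mu$ lies in $\mathcal M_{K_0}$, where $K_0$ is independent of $\gamma$, $n$, and $j$.

On $[t_i,t_{i+1})$, the flow has a single $\mathcal F_{t_i}$-measurable value. On this interval, the kernel $\theta^{u,\mu}1_{\{|\mu_{t_i}|\le R\}}$ is bounded by $C_R(1+\|X\|_T)$. Since $\|X\|_T$ is sub-Gaussian under $\mathbb P$, Novikov's criterion applies on short subintervals. Letting $R\to\infty$ gives $\mathbb E[\Lambda^{u,\mu}_{t_{i+1}}/\Lambda^{u,\mu}_{t_i}\mid\mathcal F_{t_i}]=1$. So $\mu$ is regular.

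Let $Q=\mathbb P^{\gamma,\mu}$, and write $\|\cdot\|_{(p)}$ for the $L^p(Q)$ norm, $p\ge4$. Each $\mu_t$ equals $\delta_0$ or $m_s^{\gamma,\mu}$ for some $s\le t$. Conditional Jensen and Doob's inequality give

$$
\big\|\,|\mu_t|\,\big\|_{(p)}\le\big\|\,\|X\|_t\big\|_{(p)},\qquad\|\mu^\sharp\|_{(p)}\le2\big\|\,\|X\|_T\big\|_{(p)}.\tag{C.4}
$$

Moreover, $\mu^\sharp$ has all $Q$-moments. Indeed, at stage $j+1$ it is $\mathcal F_{t_j}$-measurable, and the induction hypothesis applies.

Apply Gronwall's lemma pathwise to (2.1). For a suitable $C_1$, the variable

$$
\Xi=\sup_{t\le T}\Big(\|X\|_t-C_1\int_0^t|\mu_s|\,ds\Big)
$$

satisfies $0\le\Xi\le C(1+|x_0|+\|\int\Sigma\,dV^{u,\mu}\|_T)$ for every $u$. By (A1) and boundedness of $\Sigma$, its $L^p(\mathbb P^{u,\mu})$ norm is at most $C\sqrt p$. The same bound then holds under $Q$.

Minkowski's inequality, (C.4), and Gronwall's lemma now give $\|\,\|X\|_T+\mu^\sharp\|_{(p)}\le C\sqrt p$. Square (3.1) and average over $u\sim\gamma$. This transfers the bound, with a larger constant, to every $\mathbb P^{v,\mu}$. Expanding the exponential gives (2.2) for some $K_0$.

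*Step 2: the scheme is asymptotically consistent.* Let $\mu^n$ be the last stage. Then $\mu^n_t=m^{\gamma,\mu^n}_{s_n(t)}$ for $t<T$, where $s_n(t)$ is the last grid point not exceeding $t$.

Fix $u$ and $s\le t$, and write $\Lambda=\Lambda^{u,\mu^n}$. The increments of $B$ after $s$ are independent of $\mathcal F_s$, so $\rho_s^{\delta_u,\mu^n}(f)=\mathbb E[\Lambda_sf(x_s)\mid\mathcal F^Y_t]$. For bounded Lipschitz $f$, it follows that

$$
\mathbb E\big|\rho_t^{\delta_u,\mu^n}(f)-\rho_s^{\delta_u,\mu^n}(f)\big|\le\|f\|_\infty\mathbb E|\Lambda_t-\Lambda_s|+\operatorname{Lip}(f)\,\mathbb E^{u,\mu^n}|x_t-x_s|\le C_f\sqrt{t-s}.
$$

The last step uses (2.2) and Pinsker's inequality in the form $(\mathbb E|\Lambda_t-\Lambda_s|)^2\le\mathbb E^{u,\mu^n}\int_s^t|\theta_r^{u,\mu^n}|^2dr$. By (C.2) and Lemma C.1, $D(\gamma,\mu^n)\to0$ in probability.

*Step 3: existence and uniqueness.* Lemma 4.1, applied to any two subsequences, shows that $(\mu^n)$ is Cauchy. By Lemma 3.3, it has a limit $\mu^\gamma\in\mathcal M_{K_0}$, and $\|\mathbb P^{\gamma,\mu^n}-\mathbb P^{\gamma,\mu^\gamma}\|\to0$. Lemma C.1 gives $m^{\gamma,\mu^n}\to m^{\gamma,\mu^\gamma}$, so $\mu^\gamma$ is consistent.

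Two admissible consistent flows lie in a common $\mathcal M_K$. They coincide by Lemma 4.1 applied to constant sequences.

*Step 4: continuity.* Let $\gamma_n\to\gamma$ and $\mu=\mu^\gamma$. The integrand in (C.2) is a continuous $L^1$-valued function on a compact metric space. By a partition of unity, it is a uniform limit of finite sums of continuous scalar functions times fixed elements of $L^1$. Hence $\rho_t^{\gamma_n,\mu}(f)\to\rho_t^{\gamma,\mu}(f)$ in $L^1$.

Since $m^{\gamma,\mu}=\mu$, Lemma C.1 gives $D(\gamma_n,\mu)\to0$ in probability. Also $D(\gamma_n,\mu^{\gamma_n})=0$. Lemma 4.1 yields $\mathbf d(\mu^{\gamma_n},\mu)\to0$. ∎

## Appendix D. Proofs for the Equilibrium Results

### D.1. Proof of Theorem 5.2

The set $\mathcal P(\mathcal U)$ is convex, compact, and metrizable. Define

$$
\mathcal R(\gamma)=\Big\{\gamma'\in\mathcal P(\mathcal U):\int J(u;\mu^\gamma)\,\gamma'(du)=\min_{\mathcal U}J(\cdot;\mu^\gamma)\Big\}.
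$$

This set is convex, and it is nonempty by Lemma 3.2.

Suppose $\gamma_n\to\gamma$, $\gamma_n'\to\gamma'$, and $\gamma_n'\in\mathcal R(\gamma_n)$. By Theorem 4.2 and Lemma 3.3, $J(\cdot;\mu^{\gamma_n})\to J(\cdot;\mu^\gamma)$ uniformly. The limit is bounded and lower semicontinuous, so

$$
\int J(u;\mu^\gamma)\,\gamma'(du)\le\liminf_n\int J(u;\mu^{\gamma_n})\,\gamma_n'(du)=\lim_n\min_{\mathcal U}J(\cdot;\mu^{\gamma_n})=\min_{\mathcal U}J(\cdot;\mu^\gamma).
$$

Thus $\mathcal R$ has a closed graph.

The Kakutani–Fan–Glicksberg theorem [7] states that a closed-graph correspondence with nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. If $\gamma\in\mathcal R(\gamma)$, then $(\gamma,\mu^\gamma)$ is a weak equilibrium. Assertions 1 and 2 follow from Proposition 2.1. ∎

### D.2. Proof of Theorem 5.3

Fix an admissible $\mu$ and distinct controls $u,v$. Put $w=v-u$, $u^s=u+sw$, $C(s)=\mathcal C^{u^s,\mu}$, and $j(s)=J(u^s;\mu)$. Fix $s\in(0,1)$. Write $\mathbb E^s$ and $V^s$ for the expectation and Brownian motion under $\mathbb P^{u^s,\mu}$.

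*Step 1: conditional variance of the cost.* Fix $t$ and $a_0\in\mathbb U$. Let $\bar X$ equal $X$ on $[0,t]$ and solve $\dot{\bar X}_r=F(r,\bar X,a_0,\delta_0)$ afterwards. This path is $\mathcal F_t$-measurable. By (S) and Gronwall's lemma,

$$
\|X-\bar X\|_T\le e^{LT}\Big(LT+\sup_{r\ge t}\Big|\int_t^r\Sigma\,dV^s\Big|\Big).
$$

By Doob's inequality, the supremum has conditional $L^2$ norm at most $2\bar\sigma\sqrt T$.

Let $\bar C$ be obtained from $C(s)$ by using $(\bar X,a_0,\delta_0)$ after time $t$. It is $\mathcal F_t$-measurable, and

$$
|C(s)-\bar C|\le LT+L(1+T)\|X-\bar X\|_T .
$$

Hence the conditional variance of $C(s)$ given $\mathcal F_t$ is at most $\beta^2$. All $\mathbb F$-martingales are continuous, so this bound extends to stopping times. The martingale $Y_t=\mathbb E^s[C(s)\mid\mathcal F_t]$ therefore satisfies $\|Y-Y_0\|_{\mathrm{BMO}_2}\le\beta$.

*Step 2: second differences.* Let $N=\int\Sigma^{-1}F_1w\cdot dV^s$ and $E=\mathbb E^s\int_0^T|w_t|^2dt>0$. Then $\langle N\rangle_T$ is bounded and $\mathbb E^s\langle N\rangle_T\le\kappa^2E$. By (B.1),

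$$
j(s+\varepsilon)=\mathbb E^s[Z^\varepsilon C(s+\varepsilon)],\qquad Z^\varepsilon=e^{\varepsilon N_T-\varepsilon^2\langle N\rangle_T/2}.
$$

In particular, $j$ is continuous on $[0,1]$. We have

$$
\begin{aligned}
j(s+\varepsilon)+j(s-\varepsilon)-2j(s)={}&\mathbb E^s[C(s+\varepsilon)+C(s-\varepsilon)-2C(s)]\\
&+\sum_\pm\mathbb E^s\big[(Z^{\pm\varepsilon}-1)(C(s\pm\varepsilon)-C(s))\big]\\
&+\mathbb E^s\big[(Z^\varepsilon+Z^{-\varepsilon}-2)\,C(s)\big].
\end{aligned}
$$

Divide by $\varepsilon^2$ and let $\varepsilon\downarrow0$. The first term is at least $\lambda E$, by strong convexity.

For the second, $(Z^{\pm\varepsilon}-1)/\varepsilon\to\pm N_T$ in $L^2$, and $C(s\pm\varepsilon)-C(s)$ has $L^2$ norm at most $\varepsilon L\sqrt{TE}$. Its lower limit is thus at least $-2\kappa L\sqrt T\,E$.

The third converges to $\mathbb E^s[M_TC(s)]=\mathbb E^s\langle M,Y\rangle_T$, where $M=N^2-\langle N\rangle=2\int N\,dN$. Fefferman's inequality [10, Theorem 2.5] states that

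$$
\mathbb E^s\int_0^T|d\langle M,Y\rangle|\le\sqrt2\;\mathbb E^s\big[\langle M\rangle_T^{1/2}\big]\,\|Y-Y_0\|_{\mathrm{BMO}_2}.
$$

By Cauchy–Schwarz and Doob's inequality,

$$
\mathbb E^s\big[\langle M\rangle_T^{1/2}\big]\le2\,\mathbb E^s\big[\|N\|_T\langle N\rangle_T^{1/2}\big]\le4\kappa^2E .
$$

Since $4\sqrt2<6$, we conclude that

$$
\liminf_{\varepsilon\downarrow0}\frac{j(s+\varepsilon)+j(s-\varepsilon)-2j(s)}{\varepsilon^2}\ge\big(\lambda-2\kappa L\sqrt T-6\kappa^2\beta\big)E>0 .
$$

*Step 3: conclusion.* By Step 2, the difference between $j$ and an affine function has no local maximum in $(0,1)$. As $j$ is continuous, it is strictly convex. So $J(\cdot;\mu)$ has only one minimizer on the convex set $\mathcal U$, and every equilibrium is pure. Theorem 5.2 provides one. ∎

### D.3. Proof of Theorem 5.4

The metric $d_\Pi$ comes from a norm. In cases (a) and (b), $\mathcal U$ is therefore a compact convex subset of a normed space.

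(a) Schauder's theorem gives $u=\mathsf s(u)$, and $(\delta_u,\mu^u)$ is an equilibrium.

(b) Fix an admissible $\mu$ and use (3.3). Neither $L^u$ nor the $o$-component of $\xi^u$ depends on $u$. By pathwise uniqueness, the $c$-component is affine in $u$. Hence $J(\cdot;\mu)$ is convex. The correspondence $u\mapsto\arg\min_{\mathcal U}J(\cdot;\mu^u)$ has nonempty convex values. Its graph is closed, by the argument of Appendix D.1 applied to Dirac measures. It therefore has a fixed point.

(c) By Theorem 4.2 and Lemmas 3.2 and 3.3, the function $u\mapsto J(u;\mu^u)$ is lower semicontinuous. Let $u$ minimize it over $\mathcal U$. The controlled measures do not depend on the flow. For $v\in\mathcal U$, conditioning on $\mathcal F^Y_t$ and using (5.2) gives $J(v;\mu^u)\ge J(v;\mu^v)$. The right side is at least $J(u;\mu^u)$, so $(\delta_u,\mu^u)$ is an equilibrium. ∎

## Appendix E. Proofs for the Counterexamples

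### E.1. Proof of Proposition 6.1

Write $a_t^u=\int_0^tu_s\,ds$. In (3.3) we have $L^u=1$ and $\xi^u=a^u+W$, with $W$ independent of $y$. Thus $\mu_t^u=N(a_t^u,tI)$, and a Gaussian integration gives

$$
J(v;\mu^u)=\tfrac12\mathbb E\int_0^T|v_t|^2dt+A\,\mathbb E\int_0^Tk_t(a_t^v-a_t^u)\,dt .
$$

Hence $J(u;\mu^u)\ge A\int_0^Tk_t(0)\,dt$. At each time, one of the vectors $\pm te_1-a_t^u$ has length at least $t$. The average cost of the two controls $v\equiv\pm e_1$ is therefore at most

$$
\frac T2+\frac A2\int_0^T\big(k_t(0)+k_t(te_1)\big)\,dt .
$$

This proves the first assertion.

For the second, we use the monotonicity argument of [15]. Given equilibria $(\gamma,\mu)$ and $(\gamma',\mu')$, compare $\gamma$ with $\gamma'$ against $\mu$, and $\gamma'$ with $\gamma$ against $\mu'$. Adding the two inequalities yields

$$
\mathbb E\int_0^T\!\!\iint e^{-|z-z'|^2}(\mu_t-\mu_t')(dz)\,(\mu_t-\mu_t')(dz')\,dt\le0 .
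$$

The Gaussian kernel has a positive Fourier transform, so $\mu=\mu'$.

Let $O$ be a rotation of infinite order. Applying $O$ to the controls and the flow maps equilibria to equilibria. Hence $\mu_t$ is $O$-invariant a.e.

Suppose $\gamma=\sum_i\gamma_i\delta_{u^i}$ with all $\gamma_i>0$. Then $\mu_t$ is the convolution of $N(0,tI)$ with $\sum_i\gamma_i\delta_{a_t^{u^i}}$. Gaussian convolution is injective, so the latter measure is also $O$-invariant. An invariant probability measure has no atom outside the origin. Therefore $a^{u^i}=0$, and $u^i=0$, for all $i$. The equilibrium is then pure, contrary to the first assertion. ∎

### E.2. Proof of Proposition 6.2

*Step 1: construction.* Let $T=1/2$, and let $x_0$ be uniform on $\{-1,1\}^2$. For $z\in\mathbb R^2$, write $z^{[k]}=z^1$ for odd $k$ and $z^{[k]}=z^2$ for even $k$. Fix a smooth $\chi\ge0$ with compact support in $(1/2,1)$ and $\int\chi^2=1$. For $k\ge1$, set

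$$
I_k=(2^{-k-1},2^{-k}],\qquad v_k=e^{-k^2},\qquad\epsilon_k=\frac{v_k}{4k^2},\qquad a_k(t)=v_k2^{k/2}\chi(2^kt).
$$

Then $a_k$ is supported in $I_k$ and $\int a_k^2=v_k^2$. Let

$$
A_k^\pm=\big\{\nu\in\mathcal P_2:\ \nu(\pm z^{[k]}\ge\tfrac12)\ge\tfrac12+\epsilon_k\big\}.
$$

Any coupling of a measure in $A_k^+$ with one in $A_k^-$ moves mass at least $2\epsilon_k$ over distance at least one. The two sets are thus at $\mathcal W_p$-distance at least $\epsilon_k^{1/p}$. Define

$$
r_k(\nu)=1\wedge\epsilon_k^{-1/p}\,\mathcal W_p(\nu,A_k^+),\qquad \mathsf n_k(\nu)=\big(\cos\pi r_k(\nu),\,\sin\pi r_k(\nu)\big).
$$

The unit vector $\mathsf n_k$ equals $\pm e_1$ on $A_k^\pm$. Put $h(0,\cdot)=0$ and

$$
h(t,X,\nu)=\sin\big(\tfrac\pi2x_0^{[k]}\big)\,a_k(t)\,\mathsf n_{k+1}(\nu),\qquad t\in I_k .
$$

This function is bounded, smooth in $t$, and Lipschitz in $X$. Its $\mathcal W_p$-Lipschitz constant on $I_k$ is at most

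$$
\pi\|a_k\|_\infty\epsilon_{k+1}^{-1/p}\le C\,2^{k/2}(k+1)^{2/p}\,e^{-k^2+(k+1)^2/p},
$$

which is bounded in $k$ because $p>1$.

*Step 2: a recursion for signs.* Suppose $\mu$ is a consistent flow. Under $\mathbb P$, the elements $x_0$, $W$, and $y=B$ are independent. Put $\alpha_t=a_k(t)\mathsf n_{k+1}(\mu_t)$ on $I_k$, and

$$
\zeta_k=\int_{I_k}\alpha_t\cdot dy_t,\qquad Z_k=\sum_{j\ge0}\zeta_{k+2j},\qquad s_k=\operatorname{sign}\zeta_k,\qquad\omega_k=\operatorname{sign}\int_{I_k}a_k(t)\,dy^1_t .
$$

Since $|\alpha_t|$ is deterministic, $\zeta_k\sim N(0,v_k^2)$ and $\mathbb EZ_{k+2}^2\le2v_{k+2}^2$. The event

$$
E_k=\{|\zeta_k|\ge2v_k/k^2,\ |Z_{k+2}|\le v_k/k^2\}
$$

belongs to $\mathcal F^Y_{2^{-k}}$, and $\mathbb P(E_k^c)\le2k^{-2}+2k^4e^{-8k}$. These bounds are summable. On $E_k$ we have $s_kZ_k\ge4\epsilon_k$.

Let $t\in I_{k-1}$. The likelihood $\Lambda_t$ does not involve $W$, and it depends on $x_0^{[k]}$ only through the factor $\exp(x_0^{[k]}Z_k)$. The posterior probability of $x_0^{[k]}=\pm1$ is therefore $(1\pm\tanh Z_k)/2$. Since $x_t=x_0+W_t$, consistency gives, on $E_k$ and for a.e. $t\in I_{k-1}$,

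$$
\mu_t\big(s_kz^{[k]}\ge\tfrac12\big)\ge\tfrac12+\tfrac12\tanh(4\epsilon_k)-e^{-2^{k-4}}\ge\tfrac12+\epsilon_k ,
$$

provided $k$ is large. Hence $\alpha_t=s_ka_{k-1}(t)e_1$ there. For all large $k$, we conclude that

$$
s_{k-1}=s_k\,\omega_{k-1}\quad\text{a.s. on }E_k.\tag{E.1}
$$

*Step 3: contradiction.* Fix a large $k$ with $\sum_{j>k}\mathbb P(E_j^c)\le1/4$. For $n>k$, (E.1) gives $s_k=s_n\omega_{n-1}\cdots\omega_k$ outside an event of probability at most $1/4$.

Let $\mathcal G_n$ be generated by the increments of $y$ after time $2^{-n}$. The product $\omega_{n-1}\cdots\omega_k$ is $\mathcal G_n$-measurable, while $s_n$ is centered and independent of $\mathcal G_n$. Therefore

$$
\mathbb E\big|\mathbb E[s_k\mid\mathcal G_n]\big|\le\tfrac12 .
$$

The $\sigma$-fields $\mathcal G_n$ increase to $\mathcal F^Y_T$, up to null sets. By martingale convergence, the left side tends to $\mathbb E|s_k|=1$. This is a contradiction. ∎
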